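# Rank Cutoffs for Tensor Graph Rewrites That Reshape Their Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor compiler applies each rewrite rule at every rank. TensorRight verifies such rules by reducing all ranks to finitely many, but it cannot express reshape or bitcast, and it needs user hints for reductions.

We prove a computable rank cutoff for rules that reshape only their inputs and their output. In between, a rule may nest padding, slicing, reversal, concatenation, broadcasting, sums, dot products, real ring operations and uninterpreted elementwise functions to any depth. Convolution and iota are excluded. If the precondition is closed under deleting axes, the cutoff depends only on the syntax trees and holds for all sizes, strides and axis orders. A second cutoff covers row-major rules that assume equal element counts, provided their axes can be merged. For deletion-closed Presburger preconditions, constant strides and rational constants, validity at all ranks and sizes is decidable without hints.

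The restriction on where a reshape stands cannot be dropped. With one reshape between a pad and a slice, validity is undecidable and no computable cutoff exists.

## 1 Introduction

Tensor compilers such as XLA simplify a computation graph by applying rewrite rules. A rule is written once and fires on tensors of any rank and size, so a proof of its correctness must cover infinitely many shapes.

TensorRight [1] automates such proofs through a *rank cutoff*: a bound, computed from the rule, such that correctness up to that rank implies correctness at every rank. It treats the axes of a tensor as unordered. It therefore cannot express reshape or bitcast, which depend on how a tensor is laid out in memory. Of the 175 XLA rules examined in [1], 54 cannot be represented, and 29 of these are layout-sensitive. Reductions are supported only in restricted contexts, with a bijection supplied by the user. Reshape and reductions are the two problems that [1] leaves for future work.

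We show that the place of a reshape in a rule is decisive. At the inputs and the output it is compatible with a cutoff, even together with nested reductions and activations. In the interior it makes verification undecidable.

**Representation.** We regard each side of a rule as a function on flat buffers. Every occurrence of an input may view its buffer with its own shape and axis order, and the two results are compared in memory order. We call these *boundary rules*. They include the rules $\mathsf{reshape}(e(X))\Rightarrow e'(\mathsf{reshape}(X))$, which move a reshape across a computation. Functions such as $\exp$ and reciprocal are uninterpreted, so $e$ may contain softmax, normalization or attention.

**Verification.** TensorRight lowers a counterexample by projecting its indices onto a few axes. Projection does not preserve memory offsets, and a sum reads unboundedly many entries. We instead describe correctness by algebraic equations in the strides. We then show that a large instance cannot violate these equations when all its reduced instances satisfy them.

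This paper makes the following contributions.

- We prove a computable rank cutoff for boundary rules without convolution or iota, under deletion-closed or mergeable preconditions (Theorem 4).
- We decide validity at all ranks for two classes of these rules: deletion-closed Presburger rules with constant strides, and row-major rules with finitely many kinds of axes (Theorem 5).
- We prove undecidability for rules with one interior reshape that meet all the other hypotheses (Theorem 6).
- We prove two supporting results. In this language, a mismatch of values is always exposed by boundedly many nonzero input entries and polynomial activations of bounded degree (Theorem 11). A linear relation among boundedly many mixed-radix index sets splits into relations whose terms share all but boundedly many factors (Theorem 17).

To our knowledge, these are the first rank cutoffs for layout-sensitive rules. The general bounds are very large, and we report no implementation.

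## 2 Background and Motivation

### 2.1 Preliminaries

We use the vocabulary of [1]. An *aggregated axis* stands for any number of axes that play the same role. Each aggregated axis belongs to a *rank class*, and the members of a class are instantiated in step. We express this by giving each class a finite nonempty set of *positions*. An aggregated axis $x$ then has one *named axis* $(x,i)$ for each position $i$ of its class. A *singleton* class has exactly one position.

Sizes and operator attributes assign an integer to each position. A *fold* asserts a predicate at every position of a class. The preconditions of [1] are conjunctions and disjunctions of folds.

### 2.2 Need for a New Argument

In a $2\times3$ tensor, offset 2 holds index $(0,2)$ in row-major order and index $(0,1)$ in column-major order. Deleting the first axis leaves the indices 2 and 1, which no longer have the same offset. A projected counterexample therefore compares the wrong pair of entries.

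Nor can we verify a rule one axis at a time. Reversing all axes commutes with every reshape, even when the two shapes have no common refinement.

### 2.3 Key Observation

Write $[n]_y=1+y+\dots+y^{n-1}$. The offsets visited by a slice have the generating function $u^b\prod_g[n_g]_{u^{v_g}}$, with one factor per axis. Since $[n]_y=(1-y^n)/(1-y)$, the effect of regrouping axes cancels:
$$[2]_u\,[3]_{u^2}=[3]_u\,[2]_{u^3}=\frac{1-u^6}{1-u}.$$

For $G=\prod_g[n_g]_{u^{v_g}}$, define the *signature* $\sigma_G=\sum_g(\delta_{n_gv_g}-\delta_{v_g})$, so that
$$G=\prod_v(1-u^v)^{\sigma_G(v)}.$$
Two signatures agree exactly when all their power sums agree. These are infinitely many equations, but each contains only a few products of powers of sizes per axis, however large the exponent. This uniformity is the source of the cutoff.

## 3 Overview

The proof has four steps.

1. Replace the uninterpreted functions by polynomials of bounded degree (§B.1).
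2. Encode the difference of the two sides by sums of boundedly many products of the above form (§B.2).
3. Show that such a sum vanishes only by splitting into groups with nearly equal signatures, and express this by equations (§B.3, §B.4).
4. Show that these equations cannot single out one large instance from all its reductions (§B.5).

## 4 Rewrite Rule Representation

A *boundary rule* consists of a precondition and two expressions of the grammar
$$e::=\mathsf{view}(X)\mid\mathsf{const}(c)\mid\mathsf{reindex}(e)\mid\mathsf{relabel}(e)\mid\mathsf{expand}(e)\mid\mathsf{reduce}(e)\mid e+e\mid e\cdot e\mid f(e,\dots,e).$$
Here $X$ is an input buffer, $c$ is real, and $f$ is an uninterpreted, or *opaque*, symbol. Each node has a fixed set of aggregated axes. The *skeleton* of a rule is its pair of syntax trees with their aggregated axes and classes. It omits the constants and the precondition. We write $m$ for the number of classes.

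An *instance* specifies:

- the positions of each class;
- a *record* for each position, holding all sizes and attributes at that position;
- a *layout*, that is, a linear order of the named axes, for each view and for each of the two roots.

A precondition is a set of instances, called *legal*. It includes any assumption that the left side is valid, and any formula by which one attribute is computed from others. Deleting a position removes its named axes everywhere and restricts the layouts.

**Definition 1.** A precondition is *hereditary* if deleting positions, while keeping every class nonempty, preserves legality.

All preconditions of [1] are hereditary. So are universal statements about layouts, such as "these two layouts order the axes of size greater than one alike". The assumption that two shapes have equally many elements is usually not hereditary, so we treat it separately.

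**Definition 2.** A *shape precondition* requires the following.

- Each record lies in a set $\Theta$ attached to its class.
- Layouts are row-major. Each class is linearly ordered, and each layout lists the aggregated axes in an order fixed by the rule.
- Finitely many equations hold between products of element counts of aggregated axes.

## 5 Denotational Semantics

Fix an instance. In a layout, the *stride* $D_a$ of a named axis $a$ is the product of $\max(s,1)$ over the sizes $s$ of the axes after $a$. The maximum matters only for empty tensors. An access $A$ has *offset* $\sum_aD_aA_a$.

The entry $\mathsf{view}(X)[A]$ is the element of $X$ at the offset of $A$. The operators $\mathsf{const}$, $\mathsf{relabel}$ and $\mathsf{expand}$ fill with a constant, rename aggregated axes within their classes, and broadcast along new aggregated axes. The operator $\mathsf{reduce}$ sums over some aggregated axes. Arithmetic and opaque symbols act elementwise. Finally,
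$$\mathsf{reindex}(e)[A]=\sum_{A'}\big[\,\alpha_aA_a+\alpha'_aA'_a=\gamma_a\text{ for all }a\,\big]\;e[A'].$$
Here $[\cdot]$ is an indicator, $A'$ ranges over the accesses of $e$, and $\alpha_a,\alpha'_a,\gamma_a$ are integer attributes with $\alpha_a\alpha'_a\ne0$.

Strided slices, the dynamic slices of [1], reversal, and zero padding with interior padding are cases of $\mathsf{reindex}$. The other structural operators are derived:

- Padding with $c$ is $c+\mathsf{reindex}(e-c)$.
- Concatenation is a sum of two zero paddings.
- Updating a slice is $e\cdot(1-\mathsf{reindex}(1))+\mathsf{reindex}(e_u)$.
- A dot product expands, multiplies and reduces.

An instance is *well-formed* if the side conditions of all operators hold. These are conditions on single records, such as nonnegative sizes and matching operand sizes.

**Definition 3.** An instance is *correct* if:

1. it is well-formed;
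2. all views of each input have the same element count, and so do the two roots;
3. the roots agree at equal offsets, for all real buffer contents and all interpretations of the opaque symbols as real functions.

A rule is *valid* if every legal instance is correct.

This models reshape, transposition and type-preserving bitcast at the inputs and the output.

## 6 Verification of Rewrite Rules

### 6.1 Overview of the Verification

Call a position, or its record, *anchored* if all its sizes are positive and all its constants $\gamma_a$ are zero. A batch axis, which every operator passes through unchanged, is an example.

**Definition 4.** An *exchange* of $q$ moves and width $\kappa$ consists of an instance $J$ and pairwise disjoint sets $\mathrm{Old}_1,\mathrm{New}_1,\dots,\mathrm{Old}_q,\mathrm{New}_q$ of its positions. Each set has at most $\kappa$ members, and the members of each $\mathrm{New}_j$ are anchored. For $\epsilon\in\{0,1\}^q$, obtain $I_\epsilon$ from $J$ by deleting $\mathrm{New}_j$ when $\epsilon_j=1$ and $\mathrm{Old}_j$ when $\epsilon_j=0$. No class may become empty.

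Thus $I_{\mathbf 1}$ is the original instance, and move $j$ replaces $\mathrm{Old}_j$ by $\mathrm{New}_j$. When $\mathrm{New}_j$ is empty, the move is a deletion.

**Theorem 1 (Exchange).** From the skeleton of a boundary rule and from $\kappa$, one can compute a number $q_\kappa$ with the following property. In an exchange of $q_\kappa$ moves and width $\kappa$, if $I_\epsilon$ is correct for all $\epsilon\ne\mathbf 1$, then $I_{\mathbf 1}$ is correct.

Appendix B gives the proof. Its last step uses the next lemma. Throughout, $0^0=1$.

**Lemma 2.** Let $\Lambda_1,\dots,\Lambda_q$ be nonempty sets of at most $p$ reals. Let $g:\{0,1\}^q\to\mathbb R$ be a sum of $n$ functions, each of the form
$$h(\epsilon|_E)\prod_{j\notin E}\lambda_j^{\epsilon_j},\qquad |E|\le k,\quad\lambda_j\in\Lambda_j .$$
Suppose $q>k$ and $n(1-1/p)^{q-k}<1$. If $g$ vanishes at all $\epsilon\ne\mathbf 1$, then $g(\mathbf 1)=0$.

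*Proof.* Choose $\mu_j\in\Lambda_j$ independently and uniformly, and put
$$\ell(g)=\sum_\epsilon g(\epsilon)\prod_{j:\,\epsilon_j=0}(-\mu_j).$$
This functional kills a summand whenever $\mu_j=\lambda_j$ for some $j\notin E$. By the union bound, some choice kills every summand. For that choice, $g(\mathbf 1)=\ell(g)=0$. ∎

### 6.2 Bound Computation Example

A *chain* applies $\mathsf{reindex}$, $\mathsf{relabel}$, $\mathsf{expand}$ and $\mathsf{reduce}$ to a single view. For chains, the bound is small and independent of their length.

**Proposition 3.** Let both sides be chains on the same input, with at most $a\ge1$ aggregated axes in each view and root. Under a hereditary precondition, it suffices to check legal instances with $m+O(a^2\log(a+m))$ positions.

*Proof.* Take a smallest incorrect legal instance, and suppose it has $q+m$ positions with $q\ge2$. Reserve one position per class, and let each remaining position be a deletion. Conditions 1 and 2 of Definition 3 hold by the first paragraph of §B.5.

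By Lemma 12, the matrix of the left side has generating function $w\,u^bG/G(1,1)$ in two variables. Here $w$ is a product of one number per position, and each coordinate of $b$ is a linear combination of strides. Each exponent vector in $G$ has the form $(\eta_0D_0,\eta_1D_1)$ for strides $D_0,D_1$. Use primes for the right side.

Comparing lexicographically least exponents shows that the sides agree exactly when
$$w=w',\qquad w(b-b')=0,\qquad w\sum_v(\sigma_G-\sigma_{G'})(v)\,v_0^{k_0}v_1^{k_1}=0\quad(k_0,k_1\ge0).$$
One of these scalar equations fails at $\mathbf 1$ and holds elsewhere. It has the form of Lemma 2 with $n\le4a(q+m)$ and $k=1$. We may take $p=2(a+1)^2$, because a position contributes one of at most $a+1$ factors to the strides of a given layout. Hence
$$4a(q+m)\Big(1-\frac1{2(a+1)^2}\Big)^{q-1}\ge1,$$
which gives the bound. ∎

### 6.3 Bound Computation for the General Case

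Call a shape precondition *$\kappa$-mergeable* if the following holds in each non-singleton class. Any $\kappa$ records from $\Theta$, with repetitions allowed, can be replaced by fewer anchored records from $\Theta$, possibly none, without changing the product of any size map used in the equations.

For example, suppose each class contributes at most one size map to the equations, this map is positive, and batch axes of every size are allowed. Then the precondition is 2-mergeable. This covers a reshape between shapes of unrelated ranks, and flattening into one axis.

**Theorem 4 (Rank cutoff).** Consider a boundary rule.

(a) If its precondition is hereditary, it is valid if and only if all legal instances with fewer than $q_1+m$ positions are correct.

(b) If it has a $\kappa$-mergeable shape precondition, it is valid if and only if all legal instances with at most $\kappa q_\kappa$ positions per class are correct.

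*Proof.* Take an incorrect legal instance with the fewest positions, and suppose it exceeds the bound.

In case (a), reserve one position per class and use $q_1$ others as deletions. In case (b), choose $q_\kappa$ disjoint sets of $\kappa$ positions in a class that exceeds the bound. Their replacements are the sets $\mathrm{New}_j$, inserted anywhere in the order of that class.

In both cases every $I_\epsilon$ with $\epsilon\ne\mathbf 1$ is legal and smaller, hence correct. This contradicts Theorem 1. ∎

The attributes may be related by arbitrary arithmetic. In particular, slice strides and interior paddings may be symbolic.

### 6.4 Bounded Verification of Rewrite Rules

Even at a fixed rank, reshape produces nonlinear index arithmetic. The remaining obligations can nevertheless be decided in two cases.

**Theorem 5 (Decidability).** Validity of boundary rules with rational constants is decidable in each of the following cases.

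(a) The precondition is hereditary, and the coefficients $\alpha,\alpha'$ are fixed integers. For each choice of positions and layouts, legality and well-formedness are given by computable Presburger formulas in the records. Sizes are unbounded.

(b) The rule has a shape precondition whose sets $\Theta$ are finite lists of records with positive sizes. Mergeability is not required.

Appendix C gives the proof.

### 6.5 Rules with an Interior Reshape

**Theorem 6.** Validity is undecidable for rules
$$\mathsf{slice}(\mathsf{reshape}(\mathsf{pad}(X,0)))\Rightarrow\mathsf{const}(0)$$
with one rank class, two aggregated axes, unit slice strides, row-major layouts, and a precondition that lists finitely many allowed records. This holds even when the reshape preserves the element count at each position. Consequently, these rules have no computable rank cutoff.

*Proof.* We reduce from Post's correspondence problem [17]. Given pairs $(y_j,z_j)$ of nonempty binary words, it is undecidable whether some nonempty sequence of pairs has equal concatenations. After the injective encoding $0\mapsto01$, $1\mapsto11$, every word ends in 1. Write $\mathrm{val}$ for binary value, and allow the records
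$$(s,t,l,b)=\big(2^{|y_j|},\,2^{|z_j|},\,\mathrm{val}(y_j),\,\mathrm{val}(z_j)\big).$$

The input has size 1 on every axis. Pad its two aggregated axes to sizes $(s,t)$, placing its only entry at $(l,0)$. Reshape to sizes $(t,s)$, and slice out the single entry at $(b,0)$.

An instance is a nonempty sequence of pairs, with concatenations $y$ and $z$. The input entry lands at offset $\mathrm{val}(y)\,2^{|z|}$, and the slice reads offset $\mathrm{val}(z)\,2^{|y|}$. Both $\mathrm{val}(y)$ and $\mathrm{val}(z)$ are odd, so the offsets agree exactly when $y=z$. The incorrect instances are therefore the solutions of Post's problem.

Each rank has finitely many instances, all checkable. A computable cutoff would thus decide Post's problem. ∎

## 7 Discussion

*Position of the reshape.* The rules of Theorem 6 meet all other hypotheses of both parts of Theorems 4 and 5. Only the position of the reshape differs.

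*Assumed element counts.* Some condition such as mergeability is needed for a bound in terms of the skeleton. If axes of size 2 are flattened into one axis of size $2^n$, every legal instance has rank $n$.

*Interpreted activations.* A valid rule stays sound when its symbols are read as $\exp$ or $\max$. Rules that rely on the meaning of $\max$ can lack a bound in terms of the skeleton. With all sizes equal to 2, the rule $\max(\mathsf{reduce}(\mathsf{const}(1)),2^n)\Rightarrow2^n$ holds exactly up to rank $n$.

## 8 Related Works

*Automated verification of rewrites.* The closest work is TensorRight [1], from which we take aggregated axes, rank classes and the goal of a rank cutoff. It supports convolution and interpreted scalar operations, which we do not, and its bounds are much smaller. TASO [2] checks its axioms on small tensors. PET [3], Mirage [4] and the kernel checker of [5] work at concrete shapes. Axon [6] handles arbitrary sizes at known rank.

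*Reasoning about reshape.* ATL [7] supports reshapes through proofs in Coq. Scalify [8] and graphical einops [9] reason about merging and splitting axes. The cancellation in §2.3 is classical for mixed-radix systems [10] and corresponds to the coalescing of adjacent axes in array libraries.

*Proof techniques.* Lemma 2 is a randomized form of the elimination in Artin's proof that characters are independent. It plays the role of the length bound for weighted automata [11]. The contrast between Theorems 5 and 6 resembles that for deterministic multitape automata, where equivalence is decidable [12] and disjointness is not. Theorem 17 is analogous to rank bounds for depth-three identities [13]. The count in Lemma 13 adapts Tamari's argument for the Ore condition [14]. Lemma 16 rests on Mann's theorem [15], and Lemma 10 uses the mistake-tree idea of Littlestone [16].

## 9 Limitations and Future Work

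The general cutoff is computable but far too large for enumeration. Proposition 3 suggests that much better bounds may exist. We have not determined how many of XLA's 29 layout-sensitive rules meet our hypotheses.

Convolution and iota remain outside the theory. Convolution relates three indices in one equation, so its index sets need not be products of segments. Iota breaks Lemma 9, because it takes unboundedly many values. We also do not model floating-point rounding, reductions other than sums, or bitcasts that change the element type.

## 10 Conclusion

For the operators and preconditions considered here, rules that reshape their inputs and output have computable rank cutoffs, however deeply they nest sums and uninterpreted activations. A single interior reshape can encode Post's problem. A verifier that is complete and terminating at all ranks must therefore restrict such reshapes.

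## A Preliminaries

*Bounded* means bounded by a computable function of the skeleton and of any parameters named in the statement. A bound never depends on ranks, records, layouts or real constants.

### A.1 Simple Sets

A *segment* is a set $\{b+jv:0\le j<n\}$ of integer vectors. A set of integer vectors is *simple* if it is defined by

- confining each coordinate to a finite arithmetic progression, possibly empty, and
- imposing equations $\alpha a+\alpha'a'=\gamma$, with $\alpha\alpha'\ne0$, on some pairs of coordinates.

The equations form a graph on the coordinates.

**Lemma 7.** A nonempty simple set is a product of segments, one per component of its graph. Moreover:

(i) Simple sets are closed under products and intersections.

(ii) A coordinate projection of a simple set is simple, and its nonempty fibres have equal size.

(iii) For any split of the coordinates into two groups, the sections $\{y:(x,y)\in R\}$ of a simple set $R$ are pairwise equal or disjoint.

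*Proof.* Within a component, a spanning tree makes every coordinate an affine function of one chosen coordinate. The constraints confine that coordinate to a finite progression, which gives a segment. Conversely, every segment is simple.

Part (i) follows from the definition. A coordinate projection is injective or constant on a segment. This gives (ii) and (iii) for segments, and both properties pass to products. ∎

### A.2 Formal Entries

In §A.2 and §B.1, fix an instance satisfying conditions 1 and 2 of Definition 3. A *cell* is an element of an input buffer.

Let $\mathcal T$ be the polynomial ring over $\mathbb R$ whose variables are the cells and, recursively, the *atoms* $f(t_1,\dots,t_l)$ with $t_j\in\mathcal T$. Every entry of every node is an element of $\mathcal T$. Its degree in the cells and atoms is bounded.

For a set or tuple $Z$ of cells, let $\pi_Z$ be the endomorphism that sets all other cells to zero, also inside atoms. It maps atoms to atoms. If $Z\subseteq Z'$, then $\pi_Z\pi_{Z'}=\pi_Z$. Hence elements separated by $\pi_Z$ remain separated by $\pi_{Z'}$.

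**Lemma 8.** If $\pi_Z(t)\ne0$, then $t$ has a nonzero value for some interpretation and some input that vanishes outside $Z$.

*Proof.* Finitely many variables occur in $\pi_Z(t)$, counting those inside atoms. Assign them real values so that $\pi_Z(t)$ is nonzero and distinct arguments of these atoms get distinct values. This only requires avoiding the zeros of finitely many nonzero polynomials. Define each symbol, at the argument values of each of its atoms, to be the value assigned to that atom. No conflict arises, and evaluation reproduces the assignment. ∎

## B Proof and Helper Lemmas

### B.1 Sufficient Degree for Opaque Functions

A *test* is a tuple $\mathbf z$ of distinct cells. Its *type* is the list of buffers containing them. Let $\hat{\mathbf z}$ list the index of each of these cells in every view of its buffer.

**Lemma 9.** For each node $e$ and each type of length $d$, there are simple sets $R_1,\dots,R_N$, with $N$ bounded in terms of $d$, having the following property. For every test $\mathbf z$ of that type there are $c_1,\dots,c_N\in\mathcal T$ such that
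$$\pi_{\mathbf z}(e[A])=\sum_t c_t\,[(A,\hat{\mathbf z})\in R_t]\qquad\text{for all }A.$$

*Proof.* We use induction on $e$. For a view, the sets say that $A$ is the index of one of the cells. Constants, relabelling and expansion are immediate. Reduction follows from Lemma 7(ii), and reindexing from Lemma 7(i) and (ii).

The value of an elementwise operation is a $\mathcal T$-valued function of the indicators of its operands. Any such function is a multilinear polynomial in those indicators. Products of the indicators are again indicators of simple sets. ∎

**Lemma 10.** Any two distinct entries of nodes of the rule are separated by $\pi_Z$ for some set $Z$ of bounded size.

*Proof.* We use induction on the nesting depth $h$ of opaque symbols in the two nodes.

*Isolating an atom.* Let $h\ge1$, and let $\mathcal U$ be a nonempty set of entries of opaque nodes of depth at most $h$. We claim that some set of bounded size separates one member of $\mathcal U$ from all the others.

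Two distinct members differ in their symbol or in an argument. By induction, they are separated by a test of length at most some bounded $d$. Build a tree with root $\mathcal U$. At a vertex with at least two members, choose such a test $\mathbf z$ separating two of them, and split the vertex by the value of $\pi_{\mathbf z}$. If no vertex of depth below $\ell$ is a singleton, there are at least $2^\ell$ vertices of depth $\ell$.

Let $N$ bound the number of nodes, and also the number of sets that Lemma 9 attaches to one node over all types of length at most $d$. Represent each member of $\mathcal U$ by a node and an access $A$. Its *code* records the node and, for each attached set $R$, the first of the $\ell$ steps at which the test has the type of $R$ and $(A,\hat{\mathbf z})\in R$. If there is no such step, the code says so.

Members with equal codes follow the same path. Indeed, suppose they have done so up to some vertex. For each $R$, their indicators agree up to and including the recorded step. After that step, their sections of $R$ share a point, so the sections are equal by Lemma 7(iii). All indicators therefore agree at the current test, and Lemma 9 sends both members to the same child.

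Thus $2^\ell\le N(\ell+1)^N$. This fails for a bounded $\ell$, so a singleton occurs at bounded depth. The cells of the tests along its path prove the claim.

*Separating two entries.* Their difference $P$ is a nonzero polynomial of bounded degree in cells and such atoms. We use a second induction, on the degree. If $P$ contains no atom, as when $h=0$, take the cells of one of its monomials.

Otherwise, use the claim to separate one atom $a$ of $P$ from its other atoms by a set $Z$. Write $P=\sum_ja^jP_j$. The leading coefficient has smaller degree, so it survives $\pi_{Z'}$ for some $Z'$ of bounded size. The variable $\pi_{Z\cup Z'}(a)$ occurs in no $\pi_{Z\cup Z'}(P_j)$. Hence $\pi_{Z\cup Z'}(P)\ne0$. ∎

**Theorem 11.** Suppose an instance satisfies conditions 1 and 2 of Definition 3 but not condition 3. Then the roots differ on an input with boundedly many nonzero cells, under an interpretation by polynomials of bounded degree.

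*Proof.* Two corresponding root entries differ in $\mathcal T$. Lemmas 10 and 8 give an interpretation and an input of bounded support on which their values differ. By Lemma 9, every node takes only boundedly many values on this input. Each symbol is therefore applied at boundedly many points. Replace it by a polynomial of bounded degree that interpolates it at those points. ∎

### B.2 Generating Functions

Consider a rule without opaque symbols, and an instance satisfying conditions 1 and 2. Let $\Delta[z_0]$ be the difference of the roots at offset $z_0$. For a list $X_1,\dots,X_d$ of inputs, with $d\ge0$ and repetitions allowed, put
$$F=\sum_{z_0,\dots,z_d}\frac{\partial^d\Delta[z_0]}{\partial X_1[z_1]\cdots\partial X_d[z_d]}(0)\;u_0^{z_0}\cdots u_d^{z_d}.$$
The instance is correct exactly when every such $F$ vanishes. Only bounded $d$ matter.

A *progression product* is a polynomial $\prod_g[n_g]_{u^{v_g}}$ in one variable with
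$$n_g\ge2,\qquad v_g>\sum_{g'<g}(n_{g'}-1)v_{g'}.$$
Any subproduct is again a progression product. Both $v_g$ and $n_gv_g$ increase strictly, so the signature takes values in $\{-1,0,1\}$.

**Lemma 12.** We have $F=\sum_{t=1}^NT_t$ with $T_t=c_t\prod_iP_{t,i}$, where $i$ ranges over the positions. The number $N$ is bounded, and the $c_t$ do not depend on the instance. Moreover:

(i) $P_{t,i}$ is a sum of one monomial for each point of a simple set $R_{t,i}$. This set depends only on the record of $i$, and it is nonempty if $i$ is anchored. Each exponent is a sum of coordinates of the point multiplied by strides.

(ii) A nonzero $P_{t,i}$ is a positive multiple of a monomial times factors $[n]_{u^v}$, with $n\ge2$ and
$$v=(\eta_0D_{a_0},\dots,\eta_dD_{a_d})\ne0.$$
The integers $n,\eta_k$ and the axes $a_k$ at position $i$ depend only on its record. The first nonzero $\eta_k$ is positive.

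(iii) Let $G_t$ be the product of all these factors of term $t$. For all large $M$, the substitution $u_k=u^{M^{d-k}}$ turns $G_t$ into a progression product.

*Proof.* We claim that each entry $e[A_0]$ is a linear combination of boundedly many sums of products of view entries at accesses $A_1,A_2,\dots$. Each sum ranges over these accesses and some hidden indices, subject to a separate system of constraints at each position. The constraints are index ranges, equalities and reindex equations. Each component of a system contains at most one coordinate of each $A_k$.

This follows by induction. A view imposes $A_0=A_1$, and a constant imposes only ranges. Reindexing attaches one new output coordinate to each old one and hides the old one. Expansion adds isolated coordinates, reduction hides coordinates, and relabelling renames them. Addition concatenates the lists of sums. Multiplication glues two systems along $A_0$, which joins at most one component of each. Every step preserves the claim.

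Differentiating at zero keeps the sums with exactly $d$ views. It yields one term for each matching of those views with $X_1,\dots,X_d$. Let $R_{t,i}$ be the solution set at position $i$. Offsets are additive over positions, so each term factors as stated. At an anchored position the zero vector is a solution. This proves (i).

By Lemma 7, each component is a segment. It meets each $A_k$ in at most one axis $a_k$, and we put $\eta_k=0$ if it meets none. Orienting the segment suitably gives (ii). Components with one point, or with only hidden coordinates, contribute monomials or constants.

For (iii), sort the factors by their first nonzero coordinate $k$, with larger $k$ first. Sort those with equal $k$ from the minor to the major end of the layout of $A_k$. They occupy distinct axes of $A_k$, and $(n-1)\eta_k\le s-1$ on an axis of size $s$.

For a factor with first nonzero coordinate $k$, the sum of $(n'-1)v'$ over earlier factors therefore vanishes before coordinate $k$. In coordinate $k$ it is at most $D_{a_k}-1$. So this sum is lexicographically smaller than $v$, and the substitution preserves the inequality for large $M$. ∎

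### B.3 Relations among Progression Products

The *complexity* of an element of $\mathbb R(u)$ is the least $M$ for which it is a quotient of two Laurent polynomials with at most $M$ terms each. Every $[n]_{u^v}$ has complexity at most 2. Field operations preserve bounded complexity.

Fix an integer $V\ge1$. A vector of Laurent polynomials is *$\lambda$-thin* if any $V$ consecutive integers contain at most $\lambda$ of the exponents occurring in it.

**Lemma 13.** Let $L$ be a vector of $N$ polynomials of degree below $V$. Let $U\ne0$ be $\lambda$-thin with $U\cdot L=0$. Then some $U'\ne0$ with at most $e^{40N\lambda}$ exponents satisfies $U'\cdot L=0$, and $U'_t=0$ whenever $U_t=0$.

*Proof.* Shift $U$ so that its set $E$ of exponents has minimum 0. Let $E_j$ be the set of numbers below $jV$ that are sums of $j$ elements of $E$. These sets are nonempty and increase with $j$.

Give $x\in E$ the weight $1+\lfloor x/V\rfloor$. At most $\lambda$ elements have any one weight, and each element of $E_j$ is the sum of a multiset of weight at most $2j$. For $\tau>0$ this gives
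$$|E_j|\le e^{2j\tau}\prod_{k\ge1}(1-e^{-k\tau})^{-\lambda}\le e^{2j\tau+2\lambda/\tau}.$$
The second inequality uses $\sum_{k\ge1}\frac1{k(e^{k\tau}-1)}\le\frac{\pi^2}{6\tau}$. Taking $\tau=\sqrt{\lambda/j}$ yields $|E_j|\le e^{4\sqrt{\lambda j}}$.

Put $j_*=100N^2\lambda$, so that $|E_{j_*}|\le e^{40N\lambda}$. Growth by a factor $1+1/N$ at every step would give $|E_{j_*}|\ge e^{(j_*-1)/(2N)}$, which is larger. Hence some $j<j_*$ satisfies
$$N\,|E_{j+1}\setminus E_j|<|E_j|.$$

If $Q$ is supported on $E_j$, the exponents of $QU$ in $[jV,(j+1)V)$ lie in $E_{j+1}\setminus E_j$. Counting unknowns and equations gives $Q\ne0$ for which $QU$ has no exponent in this interval.

Let $U'$ be the part of $QU$ below degree $jV$. It contains the lowest term of $QU$, so it is nonzero. Its exponents lie in $E_{j+1}$. All exponents of $U'\cdot L$ are below $(j+1)V$, and none of $(QU-U')\cdot L$ are. These two polynomials sum to zero, so both vanish. ∎

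For the rest of §B.3, consider a relation
$$\sum_{t=1}^NS_tG_t=0,\tag{1}$$
where the $G_t$ are progression products and the $S_t$ have complexity at most $M$. Bounds depend only on $N$ and $M$. For a threshold $V$, write $G_t=L_tH_t$, where $L_t$ collects the factors with $v_g<V$.

**Lemma 14.** For every $V$ there is a subspace $W\subseteq\mathbb R(u)^N$, with a basis of bounded complexity, such that $(L_t)_t\in W$ and $\sum_ty_tS_tH_t=0$ for all $y\in W$.

*Proof.* Write $L_t=L'_tK_t$, where $K_t$ is the last factor of $L_t$, or 1 if there is none. Then $\deg L'_t<V$.

Unless $H_t=1$, its exponents in increasing order form runs of at least two terms with a common difference of at least $V$. So $H_t$ is 2-thin. Let $Q$ be a common denominator of the $S_tK_t$ such that each $QS_tK_t$ has boundedly many terms. Then $U=(QS_tK_tH_t)_t$ is thin with a bounded constant, and $U\cdot L'=0$.

If $U\ne0$, take $U'$ from Lemma 13 and an index $s$ with $U'_s\ne0$. The vector $U'_sU-U_sU'$ is orthogonal to $L'$ and has more zero coordinates than $U$. It is again thin with a bounded constant. Repeating at most $N$ times puts $U$ in the $\mathbb R(u)$-span of vectors $U^1,U^2,\dots$ that are orthogonal to $L'$ and have boundedly many terms.

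Take $W=\{y:\sum_ty_tU^j_t/K_t=0\text{ for all }j\}$. It has both required properties, and Cramer's rule gives a basis of bounded complexity. ∎

**Lemma 15.** If $S_1\ne0$ in (1), then $G_1/G_s$ has bounded complexity for some $s\ne1$.

*Proof.* We use induction on $N$. For $N=1$ there is no such relation. Let $M'$ bound the complexity of a quotient of two entries of a basis vector in Lemma 14, for all $V$.

If every $L_1/L_t$ has complexity at most $M'$ for every $V$, take $V$ large and we are done. Otherwise, take the least $V$ at which some $L_1/L_t$ has complexity above $M'$. All these ratios equal 1 at $V=1$, and raising $V$ by one adds at most one factor to each $L_s$. Hence every $L_1/L_s$ has complexity at most $4M'$ at this $V$.

The projection of $W$ to coordinates $1$ and $t$ contains $(L_1,L_t)$. If it were a line, one basis vector would span it, and $L_1/L_t$ would have complexity at most $M'$. So two basis vectors have independent projections. Combining them gives $y\in W$ of bounded complexity with $y_1\ne0$ and $y_t=0$. Thus
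$$\sum_{s\ne t}y_sS_sH_s=0.$$
By induction, some $H_1/H_s$ with $s\neq1$ has bounded complexity. Multiply it by $L_1/L_s$. ∎

We next use Mann's theorem [15]. Suppose $\sum_{k=1}^hc_k\zeta_k=0$, where the $c_k$ are nonzero rationals, the $\zeta_k$ are roots of unity, and no proper nonempty subsum vanishes. Then the order of every $\zeta_k/\zeta_l$ divides the product of the primes up to $h$.

**Lemma 16.** If a quotient $G/G'$ of progression products has complexity at most $M$, then the support of $\sigma_G-\sigma_{G'}$ has size bounded in terms of $M$.

*Proof.* Write $G/G'=P/Q$ with at most $M$ terms each. The equation $QG=PG'$ is a rational linear system in the coefficients, so we may take them rational. Let $\mathcal D$ consist of the numbers $k\delta$, where $k\mid M!$ and $\delta$ is a positive difference of two exponents of $P$ or of $Q$.

Suppose roots of unity $\zeta,\zeta'$ satisfy the same equations $y^w=1$ for $w\in\mathcal D$. Let $P^*$ be a rational Laurent polynomial, with exponents among those of $P$, that vanishes at $\zeta$. Split it into minimal vanishing subsums. Write one of them as $u^b\tilde P(u^g)$, where $g$ is the gcd of its exponent differences $\delta$.

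By Mann's theorem, each $\zeta^\delta$ has order dividing $M!$. Hence $\zeta'^{\,\delta}$ has the same order. Taking least common multiples shows that $\zeta^g$ and $\zeta'^{\,g}$ have the same order, so they are Galois conjugate. The subsum therefore vanishes at $\zeta'$, and so does $P^*$.

Apply this, in both directions, to all $(u\,d/du)^kP$, and likewise for $Q$. It follows that $P/Q$ has the same order of vanishing at $\zeta$ and $\zeta'$. At a primitive $\nu$-th root of unity this order is
$$\sum_v(\sigma_G-\sigma_{G'})(v)\,[\nu\mid v].$$
So this expression is a function of the indicators $[\nu\mid w]$ for $w\in\mathcal D$. Expanding multilinearly writes it as a combination of at most $2^{|\mathcal D|}$ functions $[\nu\mid\gcd\mathcal D']$, with $\mathcal D'\subseteq\mathcal D$ and $\gcd\varnothing=0$.

The functions $\nu\mapsto[\nu\mid v]$ for $v\ge0$ are linearly independent. To see this, evaluate a finite relation at a large $\nu$ and then at its largest $v$. The support therefore has at most $2^{|\mathcal D|}$ points. ∎

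**Theorem 17.** The terms of (1) can be partitioned into groups that each sum to zero, such that any two signatures within a group differ at boundedly many points.

*Proof.* By Lemma 16, it suffices to bound the complexity of the ratios $G_s/G_t$ within groups. We use induction on $N$. If $S_1=0$, let term 1 form its own group. Otherwise, take $s$ from Lemma 15, delete term 1, and replace $S_s$ by $S_s+S_1G_1/G_s$. Partition the shorter relation, and add term 1 to the group of $s$. ∎

### B.4 A Zero Test

Return to $F=\sum_tT_t$ from Lemma 12, and let $\sigma_t$ be the signature of $G_t$ on $\mathbb Z^{d+1}$. For $\mathbf k\in\mathbb N^{d+1}$ put
$$p^{s,t}_{\mathbf k}=\sum_v(\sigma_s-\sigma_t)(v)\,v^{\mathbf k}.$$
The *moments* of order $h$ of a Laurent polynomial $\sum_zc_zu^z$ are the numbers $\sum_zc_zz^{\mathbf k}$ with $|\mathbf k|=h$. They are its derivatives at $\tau=0$ after substituting $u_k=e^{\tau_k}$.

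**Lemma 18.** There are bounded $B,B'$ such that $F=0$ if and only if some partition of the terms satisfies the following equations.

(E1) For $s,t$ in one group, all minors of order $B+1$ of the infinite matrix $(p^{s,t}_{\mathbf k+\mathbf l})_{\mathbf k,\mathbf l}$ vanish.

(E2) For each group, all moments of order below $B'$ of its sum vanish.

*Proof.* The matrix factors as $Y^{\mathsf T}\mathrm{diag}(\sigma_s-\sigma_t)\,Y$, where $Y=(v^{\mathbf k})$ has one row for each point of the support. By interpolation, $Y$ has full row rank. So (E1) says that $\sigma_s$ and $\sigma_t$ differ at no more than $B$ points.

Suppose $F=0$. Substitute as in Lemma 12(iii), with $M$ so large that distinct exponent vectors of the terms and signatures stay distinct. Each $T_t$ is a real multiple of a monomial times $G_t$. Theorem 17 supplies $B$ and a partition into groups with sum zero, which satisfies (E1) and (E2).

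Conversely, assume (E1), and let $F'$ be the sum of a group containing $s$. Each $G_t/G_s$ in the group is a quotient of products of at most $2B$ binomials. Hence $QF'=PG_s$ for Laurent polynomials $Q\ne0$ and $P$, where $P$ has at most $B'=N4^{BN}$ terms.

By (E2), $F'$ vanishes to order $B'$ at $(1,\dots,1)$. Since $G_s$ is nonzero there, the same holds for $P$. But some polynomial of degree below $B'$ isolates any one of at most $B'$ exponent vectors, so a nonzero $P$ has a nonzero moment of order below $B'$. Thus $P=0$ and $F'=0$. ∎

### B.5 Proof of Theorem 1

Consider an exchange with $q\ge2$ moves in which every $I_\epsilon$ with $\epsilon\ne\mathbf 1$ is correct. Each position occurs in one of these instances, so $I_{\mathbf 1}$ is well-formed. Anchored positions have positive sizes, so every element count has the form $c\prod_j\lambda_j^{\epsilon_j}$. Take two counts that must agree, with factors $\lambda_j$ and $\lambda'_j$. The functional of Lemma 2 with $\mu_1=\lambda_1$ and $\mu_2=\lambda'_2$ kills both. Their difference vanishes away from $\mathbf 1$, so it also vanishes at $\mathbf 1$.

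Suppose $I_{\mathbf 1}$ is incorrect. Substitute the polynomials of Theorem 11 for the opaque symbols. The resulting rule has a skeleton of bounded size. It is incorrect on $I_{\mathbf 1}$ and correct on every other $I_\epsilon$. Fix a list of inputs whose generating function $F$ is nonzero on $I_{\mathbf 1}$.

*Basic functions.* Call the following functions of $\epsilon$ *basic*:

- the bits $\epsilon_j$;
- the masses $w_t=\prod_i|R_{t,i}|$, where $i$ ranges over the positions of $I_\epsilon$;
- the stride of each named axis of $J$ in each layout, counting only the later axes present in $I_\epsilon$.

Masses and strides have the form $c\prod_j\lambda_j^{\epsilon_j}$. For masses this uses $R_{t,i}\ne\varnothing$ at anchored positions.

Up to a scalar, a stride is determined by the place of its axis among the $O(\kappa q)$ movable axes of its layout. Its factor $\lambda_j$ is determined by its place among the $O(\kappa)$ axes of move $j$. So there is a constant $C$, bounded in terms of $\kappa$, with two properties. There are at most $Cq$ basic functions up to scalars, and for each $j$ there are at most $C$ values of $\lambda_j$.

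*Tame functions.* Call a function *$k$-tame* if it is a polynomial of degree at most $k$ in powers $g^e$ of basic functions, with $e$ drawn from one set of at most $k$ natural numbers. The exponents themselves may be arbitrarily large. The sum and the product of a $k$-tame and a $k'$-tame function are $(k+k')$-tame.

A $k$-tame function has the form of Lemma 2 with $n\le(Ckq+1)^k$ and $p=(Ck+1)^k$. So once $q>k$ and
$$(Ckq+1)^k\big(1-(Ck+1)^{-k}\big)^{q-k}<1,\tag{2}$$
no $k$-tame function is nonzero at $\mathbf 1$ alone.

*The equations are tame.* Let $\chi_i\in\{1,\epsilon_j,1-\epsilon_j\}$ indicate that position $i$ is present. By Lemma 12(ii),
$$\sum_v\sigma_t(v)\,v^{\mathbf k}=\sum_i\chi_i\sum_{\text{factors at }i}(n^{|\mathbf k|}-1)\prod_{l=0}^d(\eta_lD_{a_l})^{k_l}.$$
This is $(d+2)$-tame for every $\mathbf k$. Hence all minors in (E1) are tame with one bounded parameter.

For (E2), put $\bar P_{t,i}=P_{t,i}/|R_{t,i}|$, or $\bar P_{t,i}=1$ if $R_{t,i}$ is empty. As formal power series,
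$$T_t(e^\tau)=c_t\,w_t\exp\Big(\sum_i\chi_i\log\bar P_{t,i}(e^\tau)\Big).$$
By Lemma 12(i), each coefficient of order $h$ in $\log\bar P_{t,i}(e^\tau)$ is a polynomial of degree at most $h$ in the strides, with coefficients independent of $\epsilon$. Each moment of order $h$ of $T_t$ is therefore $(2h+1)$-tame.

*Conclusion.* By Lemma 18, every partition of the terms has an equation that fails at $\mathbf 1$. Choose one for each partition and multiply their left sides. There are boundedly many partitions, so the product is $k$-tame for a bounded $k$.

The product is nonzero at $\mathbf 1$. At every other $\epsilon$ we have $F=0$, so all equations of some partition hold and the product vanishes. This is impossible when $q>k$ and (2) holds. Take $q_\kappa$ to be the least such $q\ge2$. ∎

## C Preconditions and Decidability

*Proof of Theorem 5(a).* By Theorem 4(a), finitely many choices of positions and layouts remain. Fix one. Whether legality implies well-formedness is a Presburger question.

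A Presburger set is effectively a finite union of sets $\{b+\sum_jk_jp_j:k_j\in\mathbb N\}$ [18]. We can therefore decide whether a polynomial vanishes on it, by substituting and comparing coefficients. This settles the equality of element counts.

Next, replace each opaque symbol by a polynomial with indeterminate coefficients, of the degree given by Theorem 11. An instance is correct exactly when every $F$ vanishes identically in these indeterminates. The number of positions is now bounded, so each $G_t$ has boundedly many factors. The last two paragraphs of the proof of Lemma 18, applied to a single group, show that $F=0$ exactly when its moments up to a computable order vanish.

Each component of $R_{t,i}$ has the form $\{b+jv:0\le j<n\}$, with $n=0$ if it is empty. Since $\alpha$ and $\alpha'$ are fixed, $v$ can be taken to be a fixed generator of the integer solutions of the homogeneous equations, or zero. The start $b$ and the number of points $n$ are Presburger-definable functions of the record.

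Sums of powers of $j$ are polynomials in $n$. Every moment is thus a computable polynomial in these starts and lengths, the numbers $\max(s,1)$, and the indeterminates. Its vanishing on all legal records is decided as above. ∎

*Proof of Theorem 5(b).* Fix the records of the singleton classes, for which there are finitely many choices. Comparing prime exponents turns the equations of the precondition into a linear system. Its unknowns are the numbers of positions carrying each record.

Every nonnegative integer solution is a minimal solution plus a sum of minimal nonzero solutions of the homogeneous system. The coordinate sums of all these minimal solutions have a computable bound $\kappa$ [19].

A legal instance with more than $\kappa(q_\kappa+m+1)$ non-singleton positions therefore contains $q_\kappa+m$ disjoint nonempty blocks of at most $\kappa$ positions, each of which can be deleted without affecting the equations. Set aside at most $m$ blocks to keep every class nonempty, and use $q_\kappa$ others as deletions. By Theorem 1, this instance is not a smallest incorrect legal instance.

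Finitely many instances remain. Each is checked by testing conditions 1 and 2 of Definition 3 and comparing its root entries in $\mathcal T$, which is exact by Lemma 8. ∎
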